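\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{\bf A Short Proof of Scale-free Output and Regulated Output
Synchronization for Introspective Right-invertible Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the scale-free synchronization
theorems of Nojavanzadeh, Liu, Saberi and Stoorvogel, under their hypotheses.
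The agents are linear, right-invertible and detectable from local
measurements, and a common bound on the orders of their infinite zeros is
known. Their outputs synchronize over every fixed graph with a directed
spanning tree. They track an observable exosystem with purely imaginary
spectrum whenever every agent can be reached from it. The earlier proof
imports a homogenization procedure based on squaring down and rank
equalization. We replace these two designs by one right inverse of the
agent's transfer matrix. We use no eigenvalues of the Laplacian, and the
regulated case needs no separate closed-loop analysis.
\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes when its agents, communicating only
with their neighbors, approach a common trajectory. For identical linear
agents without exponentially unstable modes, Scardovi and Sepulchre \cite{SS}
reduced this task to first-order consensus by letting the controllers
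exchange their states.

When the agents differ, one compares their outputs. If they are
introspective, that is, if each has a measurement of its own state, local
feedback can first make them behave alike; see \cite{YSSG,KA,TDH}. For
general right-invertible agents this homogenization is due to Yang, Saberi,
Stoorvogel and Grip \cite{YSSG}.

Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{NLSS} combined homogenization
with a collaborative protocol that is \emph{scale-free}: its design involves
neither the graph nor the number of agents. Their proof takes the
pre-compensators from \cite[Appendix B]{YSSG}. That construction consists of
squaring down, rank equalization and an observer-based pre-feedback, and its
first two stages are in turn imported from earlier papers (see
\cite[Remark 4]{Hinf}). The proof then uses the location of the Laplacian
spectrum, a lemma on a reduced Laplacian and a Jordan form. The regulated
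case requires another imported lemma and a second closed-loop computation.
The $H_\infty$ and discrete-time versions \cite{Hinf,DT} also import their
homogenization step.

In this paper, we prove Theorems 1 and 2 of \cite{NLSS}, together with the
auxiliary results they need, in a simpler way.
\begin{itemize}
\item Homogenization takes one proper right inverse and two explicit matrix
formulas. No squaring-down design, rank-equalizing design or state-space
decomposition of the agent is needed.
\item Convergence follows from one variation-of-constants formula and the
fact that $e^{-L}$ is an averaging matrix with a positive column. No reduced
Laplacian, Laplacian spectrum or Jordan form appears.
\item The regulated protocol is the unregulated one on a graph with one more
node, so a single computation proves both theorems.
\end{itemize}
Beyond elementary linear algebra and differential equations, we use only the
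definition of infinite zeros, the existence of a realization of a proper
rational matrix, and pole placement.

The main saving is the first one, and several ingredients are borrowed. The
protocols and the two error variables come from \cite{NLSS}, and cancellation
by a local observer comes from \cite{YSSG}. That infinite zeros govern proper
model matching is classical \cite{WF,Ant}. Separating $e^{At}$ from the
consensus dynamics is the idea of \cite[Lemma 1]{SS}. The averaging argument
is Markov's (see \cite{Sen}), and regarding an exosystem as an extra node is
customary in cooperative regulation \cite{SH}.

\subsection*{Notations and definitions}

We write $\col(\cdot)$ for vertical stacking and $\|\cdot\|$ for the
Euclidean or induced norm. A function $f$ on $[0,\infty)$ \emph{decays} if
$\|f(t)\|\le ce^{-\alpha t}$ for some $c,\alpha>0$. The convolution of two
decaying functions decays. In particular, so does the state of a Hurwitz
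stable system with a decaying input.

A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$,
where $a_{ij}>0$ means an edge from $j$ to $i$. Its Laplacian $L=[\ell_{ij}]$
has $\ell_{ii}=\sum_k a_{ik}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$, so its
rows sum to zero. The graph has a \emph{directed spanning tree} if some node,
a \emph{root}, has a directed path to every node. Paths of length zero are
allowed.

A square rational matrix is \emph{biproper} if it is proper and has a proper
inverse. A triple $(C,A,B)$ with $p$ outputs is \emph{right-invertible} if
$G(s)=C(sI-A)^{-1}B$ has rank $p$ over $\R(s)$, and \emph{invertible} if $G$
is also square. For a right-invertible triple, Gaussian elimination, always
pivoting on a nonzero entry of least relative degree so that the multipliers
are proper, gives
\begin{equation}\label{inf}
G=U\begin{pmatrix}\diag\{s^{-d_1},\dots,s^{-d_p}\}&0\end{pmatrix}V,
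\qquad U,V\text{ biproper}.
\end{equation}
The integers $d_k\ge1$ are, by definition, the \emph{orders of the infinite
zeros} \cite{VLK,CD}. The triple has \emph{uniform rank} $q$ if they all
equal $q$.

\section{Problem Formulation}

The setting is that of \cite{NLSS}. Agent $i\in\{1,\dots,N\}$ is
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i,
\end{equation}
with state $x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$, output $y_i\in\R^p$ and
local measurement $z_i$. From the network it receives
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j),\qquad
\hat\zeta_i=\sum_{j=1}^N a_{ij}(\eta_i-\eta_j),
\end{equation}
where $\eta_j$ is a linear function of the state of the $j$th controller.

\begin{definition}
$\mathbb G^N$ is the class of graphs on $N$ nodes having a directed spanning
tree.
\end{definition}

\begin{problem}[Scalable output synchronization]\label{p1}
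From the agent models alone, construct for each agent a linear dynamic
controller with inputs $\zeta_i,\hat\zeta_i,z_i$ such that $y_i-y_j\to0$ for
all $i,j$, all initial conditions, every $N$ and every graph in
$\mathbb G^N$.\footnote{The order of the controller is unrestricted. The
problem statements in \cite{NLSS} reuse the symbol $n_i$ for it, but the
protocols given there do not in general have the order of the agent.}
\end{problem}

For regulation, a reference $y_r\in\R^p$ is produced by the exosystem
\begin{equation}\label{exo}
\dot x_r=A_rx_r,\qquad y_r=C_rx_r.
\end{equation}
The agents in a nonempty set $\mathscr C$ measure $y_i-y_r$. With $\iota_i=1$
for $i\in\mathscr C$ and $\iota_i=0$ otherwise, we put
$\tilde\zeta_i=\zeta_i+\iota_i(y_i-y_r)$.

\begin{definition}
$\mathbb G^N_{\mathscr C}$ is the class of graphs on $N$ nodes in which each
node is the end of a directed path starting in $\mathscr C$.
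\end{definition}

\begin{problem}[Scalable regulated output synchronization]\label{p2}
From the models of the agents and the exosystem, construct for each agent,
which knows its own $\iota_i$, a linear dynamic controller with inputs
$\tilde\zeta_i,\hat\zeta_i,z_i$ such that $y_i-y_r\to0$ for all $i$, all
initial conditions, every $N$ and every graph in $\mathbb G^N_{\mathscr C}$.
\end{problem}

The hypotheses of \cite{NLSS} are the following.

\begin{assumption}\label{a1}
Each $(C_i,A_i,B_i)$ is right-invertible, stabilizable and detectable, and
each $(C_i^m,A_i)$ is detectable.
\end{assumption}

\begin{assumption}\label{a2}
The pair $(C_r,A_r)$ is observable and the spectrum of $A_r$ lies on the
imaginary axis.
\end{assumption}

As in \cite{NLSS}, the design uses a common integer $q$ (there $n_q$) with
$q\ge\bar n_d$, where $\bar n_d$ is the largest order of an infinite zero of
any agent.

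\section{Scalable Output Synchronization}\label{OS}

\subsection{Architecture of the protocol}

Each controller has two modules. A pre-compensator, fed by $z_i$, makes the
agent imitate a common target model up to a decaying input error. A
collaborative protocol, fed by $\zeta_i$ and $\hat\zeta_i$, supplies the input
$v_i$ of that model.

\subsection{Protocol design}

We recall the four steps of \cite{NLSS}, keeping every choice they allow.

\medskip\noindent\textbf{Step 1: choosing the target model.}
A \emph{target model} is any triple $(C,A,B)$, with $A\in\R^{n\times n}$ and
$p$ outputs, such that
\begin{enumerate}
\item $\rank C=p$;
\item it is invertible, has uniform rank $q\ge\bar n_d$, and has no invariant
zeros;
\item no eigenvalue of $A$ has positive real part.
\end{enumerate}
By \eqref{inf}, invertibility with uniform rank $q$ says that $s^qG(s)$ is
biproper, that is,
\begin{equation}\label{markov}
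CA^kB=0\quad(0\le k<q-1),\qquad CA^{q-1}B=M,
\end{equation}
with $M$ invertible. The invariant zeros are then the roots of the polynomial
\[
\det\begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}=\det(sI-A)\det G(s),
\]
which has degree $n-pq$. So there are none exactly when $n=pq$. For a target
model, therefore,
\[
\Theta=\col(C,CA,\dots,CA^{q-1})\quad\text{and}\quad
\begin{pmatrix}A^{q-1}B&\cdots&AB&B\end{pmatrix}
\]
are square. Their product is block triangular with diagonal blocks $M$, so
both are invertible. In particular the target model is observable and
controllable.

Let $S\in\R^{pq\times pq}$ be the block shift
$S\col(w_1,\dots,w_q)=\col(w_2,\dots,w_q,0)$, and let
$J=\col(0,\dots,0,I_p)$. For any $\Gamma\in\R^{p\times pq}$, the triple
\begin{equation}\label{chain}
C=\begin{pmatrix}I_p&0&\cdots&0\end{pmatrix},\qquad A=S+J\Gamma,\qquad B=J
\end{equation}
has $n=pq$ and satisfies \eqref{markov} with $M=I$. It thus meets conditions
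1 and 2 and is controllable. Taking $\Gamma=0$ shows that target models exist.

\medskip\noindent\textbf{Step 2: designing pre-compensators.}
For each agent take any system
\begin{equation}\label{pre}
\dot\xi_i=A_{i,h}\xi_i+B_{i,h}z_i+E_{i,h}v_i,\qquad
u_i=C_{i,h}\xi_i+D_{i,h}v_i
\end{equation}
such that suitable linear functions $\bar x_i,\omega_i$ of $(x_i,\xi_i)$ obey
\begin{gather}
\dot{\bar x}_i=A\bar x_i+B(v_i+\rho_i),\qquad y_i=C\bar x_i,\label{homo}\\
\dot\omega_i=A_{i,s}\omega_i,\qquad\rho_i=C_{i,s}\omega_i,\qquad
A_{i,s}\text{ Hurwitz stable}.\label{rho}
\end{gather}
The pre-compensators of \cite{YSSG} are one admissible choice.
Lemma~\ref{lem:pre} below proves existence directly.

\medskip\noindent\textbf{Step 3: designing the collaborative protocol.}
Take any $K$ and $H$ that make $A-BK$ and $A-HC$ Hurwitz stable, and set
\begin{equation}\label{prot}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i-BK\hat\zeta_i+H(\zeta_i-C\hat x_i),\\
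\dot\chi_i&=(A-BK)\chi_i+\hat x_i-\hat\zeta_i,\\
v_i&=-K\chi_i,\qquad \eta_i=\chi_i.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: obtaining the protocols.}
The controller of agent $i$ is the interconnection of \eqref{pre} and
\eqref{prot}.

\begin{theorem}[{\cite[Theorem 1]{NLSS}}]\label{t1}
Under Assumption~\ref{a1}, Problem~\ref{p1} is solvable. More precisely,
Steps 2 and 3 can be carried out for every target model with $q\ge\bar n_d$.
For all choices allowed in these steps, the protocol \eqref{pre},
\eqref{prot} makes each $y_i-y_j$ decay, for all initial conditions, every
$N$ and every graph in $\mathbb G^N$.
\end{theorem}

\begin{remark}
Problem~\ref{p1} alone could be solved by stabilizing each agent separately,
as noted in \cite{DT}. The content of the theorem is that the stated protocol
works with an arbitrary target model.
\end{remark}

We need one lemma about a single agent and one about the graph.

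\begin{lemma}\label{lem:pre}
Let $(C_i,A_i,B_i)$ be right-invertible with infinite zeros of order at most
$q$, and let $(C_i^m,A_i)$ be detectable. For every target model of uniform
rank $q$ there is a pre-compensator \eqref{pre}, depending only on this agent
and the target model, for which \eqref{homo} and \eqref{rho} hold.
\end{lemma}

\begin{proof}
Write the agent's transfer matrix $G_i$ as in \eqref{inf}. Since all
$d_k\le q$, the matrix
\[
R=V^{-1}\col\bigl(\diag\{s^{d_1-q},\dots,s^{d_p-q}\},\,0\bigr)\,U^{-1}M
\]
is proper, and $G_iR=s^{-q}M$. Let $u_i$ be the output of a realization of
$R$ with state $\sigma$ and input $w$. The series connection
$(\tilde C,\tilde A,\tilde B)$ from $w$ to $y_i$, with state
$\tilde x=\col(x_i,\sigma)$, then satisfies \eqref{markov} with the same $M$
as the target model. Put
$\tilde\Theta=\col(\tilde C,\dots,\tilde C\tilde A^{q-1})$ and
\begin{equation}\label{TF}
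T=\Theta^{-1}\tilde\Theta,\qquad F=M^{-1}(\tilde C\tilde A^q-CA^qT).
\end{equation}
The first block row of $\Theta T=\tilde\Theta$ is $CT=\tilde C$. By
\eqref{markov}, $\tilde\Theta\tilde B=JM=\Theta B$. Moreover,
\[
\tilde\Theta\tilde A=S\tilde\Theta+J\tilde C\tilde A^q
=(S\Theta+JCA^q)T+JMF=\Theta(AT+BF).
\]
Thus $T\tilde B=B$ and $T\tilde A=AT+BF$, and $\bar x_i=T\tilde x$ satisfies
\[
\dot{\bar x}_i=A\bar x_i+B(w+F\tilde x),\qquad y_i=C\bar x_i.
\]
It remains to cancel $F\tilde x$. Choose $Q$ with $A_i-QC_i^m$ Hurwitz stable
and set
\[
\dot{\breve x}=A_i\breve x+B_iu_i+Q(z_i-C_i^m\breve x),\qquad
\xi_i=\col(\breve x,\sigma),\qquad w=v_i-F\xi_i.
\]
Together with the realization of $R$, this is a system of the form
\eqref{pre}. The error $\omega_i=x_i-\breve x$ obeys
$\dot\omega_i=(A_i-QC_i^m)\omega_i$, and $w+F\tilde x=v_i+\rho_i$ with
$\rho_i=F\col(\omega_i,0)$.
\end{proof}

\begin{lemma}\label{lem:avg}
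If the graph has a directed spanning tree, the difference of any two rows of
$e^{-Lt}$ decays.
\end{lemma}

\begin{proof}
For large $c$ the matrix $cI-L$ is entrywise nonnegative. Hence so is
$e^{-Lt}=e^{-ct}\sum_{k\ge0}t^k(cI-L)^k/k!$ for $t\ge0$, and its rows sum to
one. Let $\kappa$ be a root. A path of length $k$ from $\kappa$ to $i$ makes
the $(i,\kappa)$ entry of $(cI-L)^k$ positive. So all entries in column
$\kappa$ of $e^{-L}$ are at least some $\delta\in(0,1)$. Each entry of
$e^{-L}x$ is therefore $\delta x_\kappa$ plus $1-\delta$ times a convex
combination of the entries of $x$. Thus $e^{-L}$ multiplies the spread
$\max_ix_i-\min_ix_i$ by at most $1-\delta$, and no $e^{-Lt}$ with $t\ge0$
increases it. Each column of $e^{-Lt}$ consequently has spread at most
$(1-\delta)^{\lfloor t\rfloor}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Step 2 is possible by Lemma~\ref{lem:pre}, and Step 3 by pole placement.
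Neither involves $N$ or the graph.

Now take a graph in $\mathbb G^N$ and any solution of \eqref{zeta},
\eqref{homo}, \eqref{prot} in which all $\rho_i$ decay. Let $X,\hat X,Z,W$ be
the $n\times N$ matrices whose $i$th columns are
$\bar x_i,\hat x_i,\chi_i,B\rho_i$. Then $\zeta_i$ and $\hat\zeta_i$ are the
$i$th columns of $CXL\T$ and $ZL\T$, so
\begin{align*}
\dot X&=AX-BKZ+W,\\
\dot{\hat X}&=A\hat X-BKZL\T+HC(XL\T-\hat X),\\
\dot Z&=(A-BK)Z+\hat X-ZL\T.
\end{align*}
For $\bar E=XL\T-\hat X$ and $E=X-Z$, subtraction gives
\begin{align}
\dot{\bar E}&=(A-HC)\bar E+WL\T,\label{c1}\\
\dot E&=AE-EL\T+\bar E+W,\label{c2}\\
\dot X&=(A-BK)X+BKE+W.\label{c3}
\end{align}
Since $W$ decays, so does $\bar E$, by \eqref{c1}. Let $d\in\R^N$ be the
$i$th unit vector minus the $j$th. By \eqref{c2},
\[
E(t)d=e^{At}E(0)\,e^{-L\T t}d
+\int_0^te^{A(t-\tau)}(\bar E+W)(\tau)\,e^{-L\T(t-\tau)}d\;\mathrm d\tau.
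\]
The function $g(t)=\|e^{At}\|\,\|e^{-L\T t}d\|$ decays, because the first
factor grows at most polynomially and the second decays by
Lemma~\ref{lem:avg}. Hence $\|Ed\|\le\|E(0)\|\,g+g*\|\bar E+W\|$ decays.
Multiplying \eqref{c3} on the right by $d$ shows that
$Xd=\bar x_i-\bar x_j$ is the state of a Hurwitz stable system with a
decaying input. Therefore $y_i-y_j=CXd$ decays.
\end{proof}

\begin{remark}
As in \cite{NLSS}, the theorems concern outputs, and make no claim that the
states hidden from $\bar x_i$ stay bounded. The classical pre-compensator
design also avoids creating zeros in the closed right half plane
\cite[Remark 4]{Hinf}. Lemma~\ref{lem:pre} does not provide this property,
which the theorems neither assert nor need. The convergence proof applies to
either pre-compensator.
\end{remark}

\section{Scalable Regulated Output Synchronization}

\subsection{Architecture of the protocol}

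The two modules are kept. The target model is now chosen so that it generates
$y_r$ with zero input. The exosystem can then be viewed as one more
compensated agent, which listens to nobody.

\subsection{Protocol design}

\noindent\textbf{Step 1: remodeling the exosystem.}
Take any target model $(C,A,B)$ such that every output of \eqref{exo} can be
written as
\begin{equation}\label{free}
y_r=C\bar x_0,\qquad\dot{\bar x}_0=A\bar x_0.
\end{equation}
The triple $(\check C_r,\check A_r,\check B_r)$ used in \cite{NLSS} is of
this kind. Its existence is quoted there from \cite{YSSG}; here is a direct
proof.

\begin{lemma}\label{lem:exo}
Let Assumption~\ref{a2} hold, and let $q$ be at least $\bar n_d$ and at least
every observability index of $(C_r,A_r)$. Then some target model of uniform
rank $q$ has property \eqref{free}, and its eigenvalues are those of $A_r$
together with, possibly, additional zeros.
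\end{lemma}

\begin{proof}
By the choice of $q$, the matrix $\Pi=\col(C_r,\dots,C_rA_r^{q-1})$ is
injective. So there is a $\Gamma$ with $\Gamma\Pi=C_rA_r^q$. The triple
\eqref{chain} then satisfies $A\Pi=\Pi A_r$ and $C\Pi=C_r$, which gives
\eqref{free} with $\bar x_0=\Pi x_r$. The subspace $\im\Pi$ is $A$-invariant,
and the restriction of $A$ to it is similar to $A_r$. The pair induced by
$(A,B)$ on $\R^{pq}/\im\Pi$ is controllable because $(A,B)$ is. By pole
placement on this quotient, we can add to $\Gamma$ a matrix vanishing on
$\im\Pi$ so that all remaining eigenvalues of $A$ become zero. This does not
change $\Gamma\Pi$.
\end{proof}

\noindent\textbf{Step 2: designing pre-compensators.}
Apply Step 2 of Section~\ref{OS} to this target model.

\medskip\noindent\textbf{Step 3: designing the collaborative protocol.}
With any $K,H$ that make $A-BK$ and $A-HC$ Hurwitz stable, the protocol of
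\cite{NLSS} reads, after grouping terms,
\begin{equation}\label{prot2}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i-BK(\hat\zeta_i+\iota_i\chi_i)
+H(\tilde\zeta_i-C\hat x_i),\\
\dot\chi_i&=(A-BK)\chi_i+\hat x_i-(\hat\zeta_i+\iota_i\chi_i),\\
v_i&=-K\chi_i,\qquad\eta_i=\chi_i.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: obtaining the protocols.}
The controller of agent $i$ is the interconnection of \eqref{pre} and
\eqref{prot2}.

\begin{theorem}[{\cite[Theorem 2]{NLSS}}]\label{t2}
Under Assumptions~\ref{a1} and \ref{a2}, Problem~\ref{p2} is solvable. More
precisely, Steps 1--3 can be carried out. For all choices allowed in them,
the protocol \eqref{pre}, \eqref{prot2} makes each $y_i-y_r$ decay, for all
initial conditions, every $N$ and every graph in $\mathbb G^N_{\mathscr C}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t2}]
The steps are possible by Lemmas~\ref{lem:exo} and \ref{lem:pre} and pole
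placement. Add a node $0$ with $a_{i0}=\iota_i$ and $a_{0i}=0$. It is a root
of the enlarged graph. Give it the state $\bar x_0$ of \eqref{free}, the
output $y_0=y_r$, and $\hat x_0=\chi_0=0$, $\rho_0=0$. Since it receives no
signals, it satisfies \eqref{homo} and \eqref{prot}. At a node $i\ge1$, the
signals \eqref{zeta} of the enlarged graph are $\tilde\zeta_i$ and
$\hat\zeta_i+\iota_i\chi_i$, so \eqref{prot2} is exactly \eqref{prot} for
that graph. The proof of Theorem~\ref{t1} applies to this solution on $N+1$
nodes, and shows that $y_i-y_0=y_i-y_r$ decays.
\end{proof}

\section{Numerical Example}

We illustrate Lemma~\ref{lem:pre} by hand on the largest agent simulated in
\cite{NLSS}:
\[
A_3=\begin{pmatrix}
-1&0&0&-1&0\\0&0&1&1&0\\0&1&-1&1&0\\0&0&0&1&1\\-1&1&0&1&1
\end{pmatrix},\quad
B_3=\begin{pmatrix}0&0\\0&0\\0&1\\0&0\\1&0\end{pmatrix},\quad
C_3=\begin{pmatrix}0&0&0&1&0\end{pmatrix}.
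\]
The target model there is \eqref{chain} with $p=1$, $q=3$ and
$\Gamma=(0\ \ {-1}\ \ 0)$, so $\Theta=I$ and $M=1$. The proof of the lemma
uses the proper matrix $R$ only to secure \eqref{markov} for the series
connection, so it suffices that $G_3R=s^{-3}+O(s^{-4})$. Since $C_3B_3=0$ and
$C_3A_3B_3=(1\ \ 0)$, we may take $R=s^{-1}\col(1,2)$, that is,
$\dot\sigma=w$ and $u_3=\col(\sigma,2\sigma)$. Then \eqref{TF} gives
\[
T=\begin{pmatrix}0&0&0&1&0&0\\0&0&0&1&1&0\\-1&1&0&2&2&1\end{pmatrix},\qquad
F=\begin{pmatrix}-1&2&1&7&5&2\end{pmatrix}.
\]
With $w=v_3-F\xi_3$, the output obeys $y_3^{(3)}=-\dot y_3+v_3+\rho_3$, which
is the target model with a decaying input error.

\end{document}
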